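# State Delay Enlarges the Capability of Feedback for Unknown Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive controllers for time delayed systems, including recent Koopman designs, describe the model residual through Lipschitz bounds in the current and the delayed state. This article determines how large these bounds can be before every controller fails. We consider fully actuated plants $x^+=f(x,Cx_{-\tau})+u+w$ with bounded disturbances, under deterministic feedback without state or input constraints. The map $f$ is unknown, with Lipschitz constants $a$ and $b$ in its two arguments. If the delay-free class with constant $a$ is not stabilizable, then neither is the delayed class. Otherwise, the critical value of $b$ has exact order $(\tau+1)^{1/d}$, where $d$ is the rank of $C$. A sufficiently long delay therefore makes any amount of delayed uncertainty manageable. For scalar plants with $a=0$, the critical value is asymptotic to $\tau/2$, whereas controllers that never probe fail at $b=3/2+\sqrt2$ for every $\tau$. The proposed controller stores a test signal in the delay line, identifies the plant as the signal returns, and then regulates the state to within twice the disturbance bound.

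## 1 Introduction

Koopman predictors make linear model predictive control (MPC) available for unknown nonlinear systems [1]. The predictor leaves a residual, which the controller must tolerate. Zhang, Yao, Xu, You and Hu [2] recently addressed this issue for plants that depend on the current state and on one delayed state. They bound the residual with a Lipschitz constant for each argument, and rescale the uncertainty sets online to reduce conservatism. Their convergence condition is a matrix inequality in which the delay does not appear.

This raises a question that precedes any particular design. How much uncertainty of this form can online adaptation overcome, and how does the answer depend on the delay?

Without delay, the scalar answer is due to Xie and Guo [3]. A single feedback law can stabilize all plants $x^+=g(x)+u+w$ with $a$-Lipschitz $g$ if and only if $a<3/2+\sqrt2$. Later work treats networks [4] and vector plants [5]. Zhang and Guo [6] proved an impossibility theorem for plants that depend on all of their last $p$ outputs; see also [7]. A delayed plant can be embedded in that class by state augmentation. However, the class contains the first-order plants, so its critical constant never exceeds $3/2+\sqrt2$.

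We show that the picture changes once the delay structure is retained. A state enters the unknown delayed nonlinearity only $\tau$ steps after it occurs. The controller can spend this time preparing experiments whose results arrive before they are needed. Our contributions, all for fully actuated plants and deterministic unconstrained feedback, are as follows.

(i) In every dimension and norm, and for every $a$ that is stabilizable without delay, the critical delayed Lipschitz constant has exact order $(\tau+1)^{1/d}$ (Theorems 1 and 2). Here $d$ is the dimension of the delayed signal. To our knowledge, it was not known that this constant is unbounded in $\tau$.

(ii) For scalar plants with purely delayed uncertainty, the critical constant is $(1/2+o(1))\tau$ (Theorems 3 and 4).

(iii) For the same scalar plants, controllers that update their model sets but never probe cannot pass $3/2+\sqrt2$ at any delay (Proposition 1).

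Several ingredients are borrowed. The nearest-neighbor estimator, and the construction of a bad plant on an expanding interval, come from [3]. Probing goes back to dual control [8], and restarting a failed controller is standard in switching adaptive control [9].

Section 2 states the problem. Section 3 proves the general result, and Section 4 obtains the sharp scalar constant. Section 5 gives an example, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$, and $C:\mathbb R^n\to\mathbb R^d$ is linear and onto, with $d\ge1$. On $\mathbb R^d$ we use the quotient norm $\|y\|=\min\{\|x\|:Cx=y\}$. Thus $C$ maps each closed ball about the origin onto the ball of the same radius. "Scalar" means $n=d=1$ and $C=1$. We write $N=\tau+1$.

## 2 Control problem and preliminaries

### 2.1 Control problem formulation

Consider the system

$$x_{k+1}=f(x_k,y_{k-\tau})+u_k+w_k,\qquad y_k=Cx_k,\qquad k\ge0, \tag{1}$$

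where $x_k,u_k,w_k\in\mathbb R^n$ and $\tau\ge0$ is an integer. The state is measured. The bound $W=\sup_k\|w_k\|$ is finite but unknown. The map $f$ is an unknown member of the class $\mathcal F(a,b)$ defined by

$$\|f(x,y)-f(x',y')\|\le a\|x-x'\|+b\|y-y'\|.$$

Any known nominal model can be cancelled by $u_k$, so $f$ may be read as its residual.

**Definition 1 (Stabilizability).** A feedback law is a sequence of arbitrary deterministic maps $u_k=\kappa_k(x_{-\tau},\dots,x_k)$. It *stabilizes* $\mathcal F(a,b)$ if $\sup_k\|x_k\|<\infty$ for every $f\in\mathcal F(a,b)$, every initial history and every bounded disturbance. The *critical constant* $b^*(a,\tau)$ is the supremum of those $b$ for which such a law exists.

By (1), a bounded state implies a bounded input.

**Remark 1.** Let $C=I$. Suppose that the residual is treated as an arbitrary vector of norm at most $a\|x_k\|+b\|x_{k-\tau}\|$. Then, whatever the input, $\|x_{k+1}\|$ can be made at least this large. Designs that use only such a magnitude bound therefore need $a+b\le1$ at every delay. Going further requires learning $f$.

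### 2.2 Preliminaries on the delay-free problem

**Assumption 1 (Delay-free stabilizability).** Some feedback law keeps the state of $x_{k+1}=g(x_k)+u_k+w_k$ bounded for every $a$-Lipschitz $g$, every $x_0$ and every bounded disturbance.

Assumption 1 holds for $a<1$ in every dimension, with $u=0$. For $n=1$ it holds if and only if $a<3/2+\sqrt2$ [3].

It is also necessary for stabilizing $\mathcal F(a,b)$ at any delay. Indeed, this class contains the maps $f(x,y)=g(x)$, and a stabilizing law can be run on them with a fictitious zero history.

Following [3], define for $k\ge1$

$$\varepsilon_k=\min_{0\le i<k}\big\{a\|x_k-x_i\|+b\|y_{k-\tau}-y_{i-\tau}\|\big\},\qquad \hat f_k=x_{i+1}-u_i,$$

where the second formula uses the first minimizing index $i$. Set $\hat f_0=0$. For $k\ge1$, the input $u_k=r-\hat f_k$ gives

$$\|x_{k+1}-r\|\le\varepsilon_k+2W. \tag{2}$$

If the state is bounded, then $\varepsilon_k\to0$. Otherwise, a bounded subset of $\mathbb R^{n+d}$ would contain infinitely many uniformly separated points.

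## 3 Adaptive stabilization of time delayed systems

We first turn a delay-free stabilizer into an exploration routine. We then use the routine twice, at different scales, to control (1). Finally, we prove a matching limit on all feedback laws.

### 3.1 Exploration under slow drift

**Lemma 1 (Recurrence in bounded time).** *Under Assumption 1, for every $B>0$ there are $T_0$, $M_0$ and a feedback law with the following property. Let $x_{k+1}=g(x_k)+u_k+w_k$, where $g$ is $a$-Lipschitz, $\|g(0)\|\le B$, $\|x_0\|\le B$ and $\|w_k\|\le1$. Then the law detects times $i<k\le T_0$ such that $a\|x_k-x_i\|\le1/2$, and $\|x_j\|\le M_0$ for all $j\le k$.*

**Proof.** Let $\kappa$ be the law of Assumption 1. Round each state $x_k$ to a point $q_k$ of a fixed lattice, with error at most $1/(4a+4)$. Apply $u_k=\kappa_k(q_0,\dots,q_k)$. Then $\|q_0\|\le B+1$ and

$$\|q_{j+1}-g(q_j)-\kappa_j(q_0,\dots,q_j)\|\le2. \tag{3}$$

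Call a finite sequence of *distinct* lattice points feasible if $\|q_0\|\le B+1$ and (3) holds along it for some $a$-Lipschitz $g$ with $\|g(0)\|\le B$. There are finitely many choices of $q_0$. By (3), each feasible sequence has finitely many feasible one-step extensions.

Suppose that there are infinitely many feasible sequences. König's lemma gives an infinite sequence whose prefixes are all feasible. By the Arzelà–Ascoli theorem, the corresponding maps $g$ have a pointwise convergent subsequence. Its limit is $a$-Lipschitz and satisfies (3) for all $j$. Hence $(q_j)$ is a closed-loop trajectory under $\kappa$ with bounded disturbance, so it is bounded. This is impossible for infinitely many distinct lattice points.

There are therefore finitely many feasible sequences. The first repetition $q_k=q_i$ occurs within a uniformly bounded time, and the states up to that time are uniformly bounded. At the repetition, $a\|x_k-x_i\|\le 2a/(4a+4)\le1/2$. ∎

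**Lemma 2 (Tracking with coverage).** *Under Assumption 1, for every finite nonempty $Z\subset\mathbb R^n$ there are an integer $T$ and a number $M$ with the following property. Let $(r_k)$ be a known reference, and let $x_{k+1}=g_k(x_k)+u_k$ with unknown $a$-Lipschitz maps $g_k$. Suppose that $\|x_0-r_0\|\le1$, $\|g_0(r_0)\|\le1$ and*

$$\sup_x\|g_k(x)-g_j(x)\|\le\tfrac12,\qquad\|r_k-r_j\|\le1\qquad\text{for }|k-j|\le T. \tag{4}$$

*Then a feedback law, independent of the maps $g_k$, ensures that:*

*(i) $\|x_k-r_k\|\le M$ for all $k$;*

*(ii) for each $z\in Z$, any $T$ consecutive times include a time $k$ with $\|x_k-r_k-z\|\le1$.*

**Proof.** Put $\zeta=\max_{z\in Z}\|z\|$ and $B=(a+1)(\zeta+2)$. Take $T_0,M_0$ from Lemma 1, and set $T=(|Z|+1)(T_0+1)$ and $M=M_0+1$.

The law works in rounds. A round starts at a time $t$ with $\|x_t-r_t\|\le\zeta+1$ and a known vector $\gamma$ satisfying $\|g_t(r_t)-\gamma\|\le B$. The first round has $t=0$ and $\gamma=0$.

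In the variables $\xi_k=x_k-r_t$ and $\tilde u_k=u_k+\gamma-r_t$, the plant reads

$$\xi_{k+1}=\big[g_t(\xi_k+r_t)-\gamma\big]+\tilde u_k+\big[g_k(x_k)-g_t(x_k)\big].$$

The last bracket has norm at most $1/2$ for $k\le t+T$. Run Lemma 1 until it detects times $t\le i<k\le t+T_0$. Up to time $k$, claim (i) follows from Lemma 1 and (4).

Take the next target $z$ in a fixed cyclic ordering of $Z$, and apply $u_k=r_{k+1}+z-(x_{i+1}-u_i)$. Then

$$\|x_{k+1}-r_{k+1}-z\|=\|g_k(x_k)-g_i(x_i)\|\le1.$$

Start the next round at $t'=k+1$, with $\gamma'=x_{t+1}-u_t=g_t(x_t)$. This is allowed because

$$\|g_{t'}(r_{t'})-\gamma'\|\le\tfrac12+a(\zeta+2)\le B.$$

Each round lasts at most $T_0+1$ steps and hits one target, which proves claim (ii). ∎

The lemma is causal: its conclusions for $x_0,\dots,x_{k+1}$ use the hypotheses only on $g_0,\dots,g_k$. It can also be applied *at scale* $\delta>0$, that is, to $x/\delta$. All its bounds are then multiplied by $\delta$, while $a$ and $T$ are unchanged.

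### 3.2 A probing controller

Set $\Gamma=2a+2$. Let $Z\ni0$ be a finite set such that every $x$ with $\|x\|\le\Gamma$ is within distance $1$ of $Z$. Take $T$ and $M$ from Lemma 2, enlarging $M$ so that $M\ge\Gamma$. Define

$$\delta=\frac1{8M(1+b)},\qquad\sigma=\frac{\delta}{4(1+b)}.$$

Choose a test signal $(r_k)$ and an integer $L$ such that:

- $r_0=0$, and $r_k=0$ for $k\ge L$;
- $\|r_{k+1}-r_k\|\le\delta/T$;
- every $y$ with $\|y\|\le M$ is within $\delta$ of some $Cr_j$ with $j\le L$.

To construct it, cover the ball $\|y\|\le M$ by a cubic grid of mesh proportional to $\delta$. Follow a closed walk from the origin through its $O((M/\delta)^d)$ nodes, spending $O(T)$ steps on each edge. Lift this walk by a fixed right inverse of $C$. This gives

$$L\le c_1(1+b)^d,\qquad \sup_k\|r_k\|\le c_1, \tag{5}$$

where $c_1$ depends only on $a$, $C$ and the norm.

If $b>1/(8M)$, put $(k_1,k_2)=(\tau,\tau+L+T)$. Otherwise put $(k_1,k_2)=(0,T)$.

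**Algorithm 1 (One attempt at scale $s$).** Reset the clock to zero, and divide all states and inputs by $s$.

1. *Writing.* For $0\le k<k_1$, apply Lemma 2 at scale $\delta$ with reference $(r_k)$.
2. *Reading.* From time $k_1$, apply Lemma 2 afresh at scale $1$ with zero reference. Stop at the first time $k_*\ge k_2$ with $\|x_{k_*}\|\le1$. Abort if this has not happened by time $k_2+T$.
3. *Regulation.* For $k\ge k_*$, apply $u_k=-\hat f_k$. Abort if $\|x_k\|>\Gamma$.

The first attempt uses a scale $s\ge1$. After each abort, a new attempt starts with a scale at least twice as large. In every attempt, $s$ is also chosen so that all states observed so far have norm at most $\sigma s$.

**Theorem 1 (Closed-loop properties).** *Under Assumption 1, there are $c,c'>0$, depending only on $a$, $C$ and the norm, such that the following holds whenever $b\le c(\tau+1)^{1/d}$.*

*(i) The above law stabilizes $\mathcal F(a,b)$.*

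*(ii) Every closed-loop trajectory satisfies $\limsup_k\|x_k\|\le2W$. In particular, $x_k\to0$ if $w=0$.*

*(iii) Suppose that a known number $\sigma_0>0$ bounds $W$, $\|f(0,0)\|$ and the initial history. Then a single attempt at scale $\sigma_0/\sigma$ gives $\sup_k\|x_k\|\le c'(1+b)^2\sigma_0$.*

**Proof.** If $b>1/(8M)$, then $1+b\le(8M+1)b$. By (5),

$$L+2T+1\le(c_1+2T+1)(8M+1)^dc^d(\tau+1).$$

We choose $c$ so small that $\tau\ge L+2T$ in this case.

Rescaling preserves $\mathcal F(a,b)$. The main step is to show that an attempt never aborts if, in its rescaled units,

$$W\le\sigma,\qquad\|f(0,0)\|\le\sigma,\qquad\|x_k\|\le\sigma\quad(-\tau\le k\le0). \tag{6}$$

Write $g_k(x)=f(x,y_{k-\tau})+w_k$. We first prove that, by the end of the reading stage,

$$\min_{0\le i<k_*}\big\{a\|x-x_i\|+b\|y-y_{i-\tau}\|\big\}\le2a+1\quad\text{for all }\|x\|\le\Gamma,\ \|y\|\le M. \tag{7}$$

*Case $b>1/(8M)$.* During writing, the delayed argument comes from the initial history. Hence the maps $g_k$ differ by at most $2(b+1)\sigma=\delta/2$. Also $\|g_0(0)\|\le(b+2)\sigma\le\delta$ and $\|x_0\|\le\delta$. Lemma 2 at scale $\delta$ gives

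$$\|x_k-r_k\|\le M\delta\qquad(0\le k\le\tau). \tag{8}$$

During reading, the delayed argument replays this signal. For $\tau\le j,k\le2\tau$ with $|k-j|\le T$, (8) gives $\|y_{k-\tau}-y_{j-\tau}\|\le(2M+1)\delta$. Therefore

$$\sup_x\|g_k(x)-g_j(x)\|\le3M\delta b+2\sigma\le\tfrac12.$$

Moreover, $\|x_\tau\|\le M\delta\le1$ and $\|g_\tau(0)\|\le(b+2)\sigma\le1$. So Lemma 2 applies at scale $1$. Since $0\in Z$, we obtain $k_*<k_2+T\le2\tau$, and $\|x_k\|\le M$ for $\tau\le k\le k_*$.

Given $(x,y)$ as in (7), choose $z\in Z$ with $\|x-z\|\le1$, and $j\le L$ with $\|y-Cr_j\|\le\delta$. By Lemma 2(ii), some time $i$ with $\tau+j\le i<\tau+j+T$ satisfies $\|x_i-z\|\le1$. This time precedes $k_*$, and

$$\|x-x_i\|\le2,\qquad\|y-y_{i-\tau}\|\le\delta+\delta+M\delta\le3M\delta.$$

Since $3M\delta b\le3/8$, (7) follows.

*Case $b\le1/(8M)$.* There is no writing stage, and the initial conditions of Lemma 2 follow from (6). As long as past states have norm at most $M$, the maps $g_k$ differ by at most $2Mb+2\sigma\le1/2$. By causality and induction, Lemma 2 applies throughout the reading stage. Hence $k_*<2T$ and $\|x_k\|\le M$ for $k\le k_*$.

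Every $x$ with $\|x\|\le\Gamma$ is within distance $2$ of some $x_i$ with $i<T$. Also $b\|y-y_{i-\tau}\|\le2Mb\le1/4$. Again (7) follows.

*Regulation.* In both cases, $\|x_j\|\le M$ for $k_*-\tau\le j\le k_*$. In the first case this uses (8), $k_*-\tau\ge L$, and $r_j=0$ for $j\ge L$.

Let $k\ge k_*$, and suppose that $\|x_j\|\le\Gamma$ for $k_*\le j\le k$. Then $\|y_{k-\tau}\|\le M$. By (7) and (2),

$$\|x_{k+1}\|\le2a+1+2\sigma\le\Gamma.$$

By induction, the attempt never aborts.

Claim (i): The scale at least doubles after each abort. Once it exceeds $\max\{W,\|f(0,0)\|\}/\sigma$, condition (6) holds. Thus there is a last attempt. It remains in the regulation stage forever, where the state is bounded.

Claim (ii): In the last attempt, $\varepsilon_k\to0$ because the state is bounded. Now apply (2).

Claim (iii): Condition (6) holds from the start. By (5) and (8), all rescaled states have norm at most $c_1+M$. The scale is $32M(1+b)^2\sigma_0$. ∎

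**Remark 2.** Boundedness does not require knowledge of $\tau$ or $b$. Let successive attempts use a sequence of guesses $\hat\tau$ in which every nonnegative integer occurs infinitely often, with $\hat b=c(\hat\tau+1)^{1/d}$. Unavailable past states are replaced by zeros. Any attempt that never aborts has a bounded state, and a sufficiently late attempt with the correct guess never aborts. This single law keeps the state bounded for all $\tau$ and all $f\in\mathcal F(a,c(\tau+1)^{1/d})$.

### 3.3 A matching limit on all feedback laws

**Theorem 2 (Impossibility).** *If $b>5(8N)^{1/d}$, no feedback law stabilizes $\mathcal F(0,b)$. This remains true if it is known that $w=0$ and $f(0,0)=0$.*

**Proof.** Fix a feedback law. We construct $f(x,y)=g(y)$ together with its trajectory, which satisfies $y_{k+N}=Cg(y_k)+Cu_{k+N-1}$. Take $x_k=0$ for all $k<0$, and choose $x_0$ with $\|y_0\|=2$. Put $e_k=\min_{j<k}\|y_k-y_j\|$ for $k\ge0$.

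Certain times are *marked* and assigned a radius $\rho_k=e_k/2$. Time $0$ is marked. A later time $k$ is marked if $e_k\ge4\rho_m$, where $m$ is the latest marked time before $k$.

Successive radii at least double. The open balls with centers $y_m$ and radii $\rho_m$ are pairwise disjoint, and each contains no earlier $y_j$. Define

$$g(y)=\sum_{m\text{ marked}}v_m\max\Big\{0,\,1-\frac{\|y-y_m\|}{\rho_m}\Big\},\qquad\|v_m\|\le b\rho_m.$$

Each term is $b$-Lipschitz and vanishes outside its own ball. Hence $g$ is $b$-Lipschitz, and $g(0)=0$.

The value $g(y_k)$ involves only coefficients $v_m$ with $m\le k$, and $g(y_m)=v_m$ for marked $m$. We may therefore choose $v_m$ after $u_{m+N-1}$ is known, without changing the earlier trajectory. If another time has been marked since $m$, take $v_m=0$. Otherwise, we claim that $v_m$ can be chosen so that $m+N$ is marked.

By induction, consecutive marked times up to $m$ are at most $N$ apart. Each $e_k$ is at most four times the latest radius assigned up to time $k$. Since the radii double,

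$$\sum_{k=0}^{m+N-1}e_k\le8N\rho_m.$$

Join each of these points $y_k$ to a nearest predecessor. The resulting tree contains the origin and has length at most $8N\rho_m$. A walk around it can be cut into $8N$ arcs of length at most $2\rho_m$. Hence the $4\rho_m$-neighborhood of all past points lies in $8N$ balls of radius $5\rho_m$.

As $v_m$ varies, $y_{m+N}$ ranges over a ball of radius $b\rho_m$. Since $b^d>8N\,5^d$, a volume comparison shows that this ball is not covered. We can thus obtain $e_{m+N}\ge4\rho_m$, which proves the claim.

Infinitely many times are marked, so $(e_k)$ and the state are unbounded. ∎

Since $\mathcal F(0,b)\subset\mathcal F(a,b)$, Section 2.2 and Theorems 1 and 2 give the main result.

**Corollary 1 (Capability of feedback under state delay).** *If Assumption 1 fails, then $\mathcal F(a,b)$ is not stabilizable for any $b$ or $\tau$. If it holds, then for all $\tau\ge0$,*

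$$c\,(\tau+1)^{1/d}\le b^*(a,\tau)\le40\,(\tau+1)^{1/d}.$$

*In particular, for scalar plants and any fixed $b$, the class $\mathcal F(a,b)$ is stabilizable at all sufficiently long delays if and only if $a<3/2+\sqrt2$.*

## 4 The sharp constant for scalar systems

Throughout this section, the plant is scalar.

### 4.1 An explicit controller

**Theorem 3 (Explicit margin).** *If $0\le a<1/2$ and $b<(1-2a)^2(\tau/2+1)$, then $\mathcal F(a,b)$ is stabilizable, with $\limsup_k|x_k|\le2W$.*

**Proof.** Choose $h>1/(1-2a)$ such that $bh<(1-2a)(N+1)/2$. Put

$$e=\frac{h-1}2,\qquad R=\lfloor N/2\rfloor+1+e.$$

Then $ah<e$ and $2aR+bh<R$. For this proof, choose $\sigma>0$ so small that

$$ah+(a+2b+2)\sigma\le e,\qquad2aR+bh+2\sigma\le R.$$

Let $r_0,\dots,r_N$ be the first $N+1$ terms of $0,1,-1,2,-2,\dots$, and let $r_k=0$ for $k>N$. An attempt applies $u_k=r_{k+1}-\hat f_k$ and aborts if $|x_k|>R$. Rescale and restart as in Section 3.2. As in Theorem 1, it suffices to show that no abort occurs under (6).

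We first show that $|x_k-r_k|\le e$ for $0\le k\le N$. This is immediate for $k=0$, and $|x_1-r_1|\le(a+b+2)\sigma\le e$.

For $1\le k\le\tau$, compare time $k$ with $k'=\max\{k-2,0\}$. We have $|r_k-r_{k'}|=1$, so $|x_k-x_{k'}|\le1+2e=h$ by induction. Both delayed arguments have modulus at most $\sigma$. Thus (2) gives

$$|x_{k+1}-r_{k+1}|\le ah+2b\sigma+2\sigma\le e.$$

Consequently, $x_0,\dots,x_N$ lie in $[-R,R]$, and each of $x_1,\dots,x_N$ is within $h$ of an earlier point of this list. Moreover, every point of $[-R,R]$ is within $h$ of the list.

Now let $k\ge N$, and suppose that $|x_j|\le R$ for $j\le k$. By the preceding facts, $x_{k-\tau}$ is within $h$ of some $x_j$ with $0\le j<k-\tau$. Comparing time $k$ with time $j+\tau$ in (2) gives

$$|x_{k+1}|\le2aR+bh+2\sigma\le R.$$

Hence no abort occurs. ∎

### 4.2 Optimality of the constant 1/2

We use the following construction of plants. Fix a feedback law, and take $w=0$, $f(x,y)=g(y)$, $x_k=0$ for $k<0$, and $x_0=1$. Then $x_k=g(x_{k-N})+u_{k-1}$.

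Let $H_k$ be the convex hull of $\{x_j:j\le k\}$, and let $A_k$ be its length. Put

$$\Delta_k=A_k-A_{k-1},\qquad D_k=\max_{j\le k}\Delta_j.$$

We build $g=\sum_kv_k\phi_k$, where the sum runs over selected times $k\ge0$ and

$$\phi_k(x_k)=1,\qquad\phi_k(x_j)=0\ \ (j<k),\qquad|v_k|\le E_k.$$

At all other times, set $E_k=0$. The coefficient $v_{k-N}$ can be chosen after $u_{k-1}$ is known. Thus $x_k$ can be placed anywhere in an interval $I_k$ of length $2E_{k-N}$. Later terms do not alter the past, so the resulting sequence is the closed-loop trajectory of the final $g$.

When $\Delta_k>0$, the *ramp* at time $k$ is the continuous function that rises linearly from $0$ to $1$ across $H_k\setminus H_{k-1}$, equals $1$ at $x_k$, and is constant on either side. Different ramps vary on intervals with disjoint interiors.

**Theorem 4 (Sharp asymptotics).** *For every $\epsilon\in(0,1]$ and all sufficiently large $\tau$, the class $\mathcal F(0,(1+4\epsilon)N/2)$ is not stabilizable. Together with Theorem 3, this gives*

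$$\lim_{\tau\to\infty}\frac{b^*(0,\tau)}{\tau}=\frac12.$$

**Proof.** The plant will reserve a small part of its Lipschitz constant to keep the controller uncertain after each probe. This prevents the controller from reusing the same position in the delay line soon afterwards.

*Step 1: Constants.* Put $\lambda=(1+3\epsilon)/(1+2\epsilon)\in(1,2)$. Choose an integer $J\ge1$ with $2\lambda^{-J}\le\epsilon/3$, and set

$$\theta=\frac\epsilon{3J},\qquad\mu=\frac{\epsilon^2}{9J^2}.$$

Choose an integer $P\ge1$ so large that $q=\mu/(4P)$ satisfies $2\lambda^{-P}\le\mu q^J$. This is possible because $\lambda^{-P}$ decays faster than every power of $P$.

Assume $N>4/(\mu q^J)$, which implies $\epsilon N\ge6$. Finally, put

$$b_0=\frac{(1+3\epsilon)N}2,\qquad b_1=\frac{\epsilon N}{2J},\qquad\text{so that}\quad2b_1\theta=3\mu N.$$

*Step 2: The plant.* Every time $k$ with $\Delta_k>0$ receives *level* $0$, a ramp, and $E_k=b_0\Delta_k$. For $k\ge1$, choose $x_k$ by the first applicable rule.

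- (R1) If $I_k$ contains a point at distance at least $2D_{k-1}$ from $H_{k-1}$, choose such a point. Call $k$ a *jump*.
- (R2) Suppose that time $k-N$ has level $j<J$, and put $\rho=q^{j+1}D_{k-1}$. If $I_k\cap H_{k-1}$ contains a point at distance at least $2\rho$ from all earlier states, choose such a point. Give $k$ level $j+1$, the tent $\phi_k(x)=\max\{0,1-|x-x_k|/\rho\}$, and $E_k=b_1\rho$.
- (R3) Choose a point of $I_k$ nearest to $H_{k-1}$.

The ramps sum to a $b_0$-Lipschitz function. Since $D_k$ is nondecreasing, tents of the same level have nonoverlapping supports. Each of the $J$ positive levels therefore contributes a $b_1$-Lipschitz function. Hence $g$ has Lipschitz constant at most $b_0+Jb_1=(1+4\epsilon)N/2$.

If $k\ge1$ is not a jump, then $I_k$ lies within distance $2D_{k-1}$ of $H_{k-1}$. This yields

$$A_{k-1}\ge\operatorname{length}(I_k\cap H_{k-1})\ge2E_{k-N}-4D_{k-1}. \tag{9}$$

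If also $\Delta_k>0$, then $I_k$ misses $H_{k-1}$, and so

$$E_{k-N}\le D_{k-1}. \tag{10}$$

We shall prove by induction that, for all $k\ge0$,

$$A_k\le(1+\epsilon)ND_k. \tag{11}$$

This is clear for $k=0$. Suppose that it holds for all $k<K$.

*Step 3: Growth.* We claim that

$$D_k\ge\lambda D_{k-N}\qquad(N\le k\le K). \tag{12}$$

Choose $m\le k-N$ with $\Delta_m=D_{k-N}$. If $m+N$ is a jump, then $D_k\ge2\Delta_m$. Otherwise, (9) and (11) give

$$(1+3\epsilon)N\Delta_m=2E_m\le\big((1+\epsilon)N+4\big)D_{m+N-1}\le(1+2\epsilon)ND_k.$$

This proves (12).

Write $D=D_K$. By (11) and (12),

$$A_{k-lN}\le2N\lambda^{-l}D\qquad(k\le K,\ l\ge1). \tag{13}$$

The bound is trivial when $k-lN<0$.

*Step 4: Probes cannot be repeated.* Call a time $k$ *large* if $\Delta_k\ge\theta D$. We claim that each residue class modulo $N$ contains at most one large non-jump time in the window $K-JN<k\le K$.

Otherwise, let $k$ be the later of two such times. Let $m$ be the latest large time before $k$ in the same class. Then $k=m+lN$ with $1\le l<J$. No time of this class strictly between $m$ and $k$ is a jump, since such a jump would be large.

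We show that, for $0\le j<l$,

$$m+jN\text{ has level }j,\qquad E_{m+jN}\ge b_1q^j\theta D. \tag{14}$$

This holds for $j=0$. Suppose that it holds for $j$, and that $i=m+(j+1)N<k$. By (9),

$$\operatorname{length}(I_i\cap H_{i-1})\ge3\mu q^jND-4D>2\mu q^jND.$$

The points excluded by (R2) lie within $2q^{j+1}D$ of an earlier state. All earlier states lie in $H_{i-PN}$, apart from at most $PN-1$ exceptions. By (13), the excluded set has measure at most

$$2N\lambda^{-P}D+4PNq^{j+1}D\le2\mu q^jND.$$

So (R2) applies at time $i$. Since $D_{i-1}\ge\Delta_m\ge\theta D$, (14) holds for $j+1$.

Taking $j=l-1$ in (14) gives

$$E_{k-N}\ge\tfrac32\mu q^JND>D.$$

This contradicts (10), and the claim follows.

*Step 5: Closing the induction.* Split $A_K=\sum_{k\le K}\Delta_k$ into four parts.

- Times up to $K-JN$ contribute at most $\epsilon ND/3$, by (13).
- Times in the window that are not large contribute at most $JN\theta D=\epsilon ND/3$.
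- Large non-jump times in the window contribute at most $ND$, by Step 4.
- Jumps contribute at most $2D$, because their sizes at least double.

Since $\epsilon N\ge6$, the total is at most $(1+\epsilon)ND$. Thus (11) holds at time $K$.

Consequently, (12) holds for all $k\ge N$. Hence $D_k\to\infty$ and the state is unbounded. ∎

### 4.3 Necessity of probing

Consider noise-free plants $x_{k+1}=g(x_{k-\tau})+u_k$, where $g$ is $b$-Lipschitz and $g(0)=0$. Call a law *non-probing* if, at every time, its input would place the next state in the convex hull of the origin and the past states for at least one such plant consistent with the data. Certainty-equivalence regulation with any unfalsified model is non-probing. So is cancelling the midpoint of the current set of possible values of $g(x_{k-\tau})$.

**Proposition 1 (Limit without probing).** *If $b\ge3/2+\sqrt2$, then for every $\tau\ge0$, each non-probing law produces an unbounded trajectory for some plant of this class.*

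**Proof.** Use the construction of Section 4.2, with ramps only at multiples of $N$ and $E_k=b\Delta_k$. At each positive multiple $k$ of $N$, choose an endpoint of $I_k$ farthest from the midpoint of $H_{k-1}$. Every ramp then enters $g$ with slope $\pm b$.

The hull does not grow at other times. Indeed, let $jN<k<(j+1)N$ with $j\ge0$. By induction, $x_{k-N}\in H_{(j-1)N}$. The controller already knows $g$ at $0,x_0,x_N,\dots,x_{(j-1)N}$. Between neighboring points of this list, the slope is $\pm b$. Every consistent plant therefore agrees with $g$ on $H_{(j-1)N}$. The non-probing property forces $x_k\in H_{k-1}$.

With $\alpha_j=A_{jN}$, we obtain the recursion of [3]:

$$\alpha_{j+1}\ge\tfrac12\alpha_j+b(\alpha_j-\alpha_{j-1}),\qquad\alpha_{-1}=0,\quad\alpha_0=1.$$

The number $\nu=1+1/\sqrt2$ satisfies $\frac12+b(1-1/\nu)\ge\nu$. Induction gives $\alpha_{j+1}\ge\nu\alpha_j$ for all $j$. ∎

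## 5 Illustrative example

Consider the scalar plant $x_{k+1}=g(x_{k-18})+u_k+w_k$, with an unknown $b$-Lipschitz function $g$. The following entries are consequences of the proofs above, not simulation results.

| Use of information | Outcome | Reason |
|---|---|---|
| Magnitude bound only | Fails for $b>1$ | Remark 1 |
| Model-set updates without probing | Fails for $b\ge3/2+\sqrt2\approx2.914$ | Proposition 1 |
| Probing | Succeeds for $b<10$ | Theorem 3 |

The successful law steers the state through approximately $s,-s,2s,-2s,\dots,-9s,10s$, for a suitable scale $s$, and then regulates to the origin. As these values return through the delay, each is close to a point where $g$ has already been measured. All later states stay in the region that they cover.

The first two limits in the table do not depend on the delay. The margin of the probing law exceeds $3/2+\sqrt2$ from $\tau=4$ onward.

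## 6 Conclusions

For fully actuated plants under deterministic unconstrained feedback, a state delay increases the amount of delayed uncertainty that can be overcome. Whenever the undelayed part is stabilizable, the critical Lipschitz constant has order $(\tau+1)^{1/d}$. For scalar plants with purely delayed uncertainty, it is asymptotic to $\tau/2$, and this gain is unavailable to non-probing laws.

The price of our design is a deliberate transient, bounded in Theorem 1(iii) when prior bounds are known. The constant $c$ comes from a compactness argument and is not explicit in general. Sharp constants for $a>0$ or $d>1$, underactuated plants, several delays and hard constraints are not settled here.
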